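# Fastest Noisy Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy power method computes a dominant eigenspace from inexact matrix-vector products. Momentum lowers its iteration count from $\tilde O(1/\gamma)$ to $\tilde O(1/\sqrt\gamma)$, where $\gamma$ is the spectral gap (Xu and Li, 2022), but the known guarantees need noise that shrinks polynomially with $\gamma$. We determine the best trade-off between speed and precision, including its constant, for Gaussian noise in high dimension. The result covers all adaptive algorithms and every regular limiting spectrum. With $\tau\log n$ rounds and total precision $\eta\log n$, the eigenspace can be recovered if $\Gamma(\tau,\eta)>1/2$ and cannot be recovered if $\Gamma(\tau,\eta)<1/2$. Here $\Gamma$ is the value of an explicit concave program over subharmonic functions. It reduces to the Green function of the spectrum when there is no noise, and to Shannon's Gaussian capacity formula when the bulk spectrum is a single point. As an application, we answer the noise-tolerance question of Xu and Li for Gaussian noise. If the spectral density behaves like $s^{\alpha-1}$ at distance $s$ from its edge, the largest noise norm compatible with the rate $\sqrt\gamma$ has order $\gamma^{3/4-\alpha/2}$ for $\alpha<3/2$, order $1/\log(1/\gamma)$ for $\alpha=3/2$, and constant order for $\alpha>3/2$.

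**Keywords:** Noisy power method, momentum acceleration, query lower bounds, potential theory

## 1. Introduction

Eigenspace algorithms often see a matrix $\mathbf A\in\mathbb R^{n\times n}$ only through products $\mathbf A\mathbf X_t+\boldsymbol\xi_t$. The error may come from sampling, a communication channel or a privacy mechanism, and reducing it consumes resources. Hardt and Price (2014) showed that the power method converges in $\tilde O(1/\gamma)$ steps when $\|\boldsymbol\xi_t\|_2$ is small compared with the gap $\gamma$. Balcan et al. (2016) replaced the consecutive gap by the wider gap $\lambda_k-\lambda_{q+1}$, using a larger block.

Xu and Li (2022) added momentum and obtained $\tilde O(1/\sqrt\gamma)$ steps. Their bound on $\|\boldsymbol\xi_t\|_2$ remained linear in $\gamma$, and they asked whether it could also be relaxed to $\sqrt\gamma$. Aguié et al. (2026) proved acceleration under the original conditions of Hardt and Price, and showed that the momentum iteration needs those conditions when the noise is adversarial. Random noise leaves more room. For centered errors, Xu et al. (2018) allow a standard deviation that scales as $\gamma^{3/4}$.

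Each of these results concerns one particular iteration. They leave open the question behind them:

*How fast can any algorithm find the dominant eigenspace at a given level of noise?*

Without noise, the rate of polynomial iterations is given by the Green function of the unwanted spectrum (Driscoll et al., 1998), and adaptive algorithms obey lower bounds of the same form (Simchowitz et al., 2018; Chewi et al., 2023; Dereziński et al., 2026). With noise, the closest results concern stationary methods for quadratic minimization. Mohammadi et al. (2022) prove trade-offs between rate and variance for two-step momentum. Yarotsky (2025) represents stationary methods with longer memory by contours in the complex plane and writes their noise amplification as a contour integral.

We answer the question for Gaussian noise. Let $\mu$ be the limiting distribution of the bulk eigenvalues, and assign to each $z\in\mathbb C$ the price
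$$\Pi(z)=\int\frac{d\mu(x)}{|z-x|^2}.$$
Consider nonnegative subharmonic functions $h$ that vanish near the bulk. We show that these functions describe exactly what algorithms can do. The mass of $\Delta h/2\pi$ is the number of rounds, its total price is the precision spent, and $h(\lambda)$ is the logarithm of the amplification at an outlying eigenvalue $\lambda$. When $h$ is the Green function of a contour, the total price is the contour integral just mentioned.

To attain a given $h$, we run the recurrence of the planar orthogonal polynomials for a weight built from $h$. This is a power method with many momentum terms, and its response to noise is exactly a divided difference of these polynomials. For the converse, we encode the run of an arbitrary algorithm by a nilpotent matrix and perturb it by a rank-one matrix with a random phase. The resulting eigenvalues define an admissible $h$, and Schur's inequality bounds its price by the precision that the algorithm used.

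We then apply the result to products with a fixed noise level and find the noise tolerance of acceleration.

## 2. Notions and Notations

Logarithms are natural, $dA$ is area measure on $\mathbb C$, and "w.h.p." means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$.

**Spectrum.** Let $\mu$ be a probability measure with compact support $E\subset[0,\infty)$, and put $b=\max E$. We assume the Bernstein–Markov property:
$$\max_E|P|\le e^{o(T)}\,\|P\|_{L^2(\mu)}\quad\text{uniformly over polynomials $P$ of degree at most $T$.}\tag{1}$$
This holds for finitely supported measures. It also holds for densities on finitely many intervals that are bounded below by a power of the distance to the endpoints, such as semicircle and Marchenko–Pastur laws.

The symmetric matrix $\mathbf A$ has $q\ge k$ fixed outliers
$$\lambda_1>\dots>\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_q>b.$$
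Its other eigenvalues lie in $E$, and their empirical distribution function is uniformly within $O(n^{-c})$ of that of $\mu$. We write $\gamma=\lambda_k-b$, $\mathbf u_j$ for the eigenvectors, and $\mathbf U_k=[\mathbf u_1,\dots,\mathbf u_k]$. For column-orthonormal $\mathbf X$, $\cos\theta_{\max}(\mathbf X,\mathbf U_k)$ is the $k$-th singular value of $\mathbf X^\top\mathbf U_k$.

**Algorithms.** In round $t$, an algorithm chooses $\mathbf X_t\in\mathbb R^{n\times p}$ as an arbitrary randomized function of the past. It receives $\mathbf A\mathbf X_t+\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ has fresh independent $N(0,1/n)$ entries. It finally returns a column-orthonormal $\mathbf X\in\mathbb R^{n\times p}$, with $p\ge k$. Its *total precision* is $\sum_t\|\mathbf X_t\|_F^2$.

Multiplying a unit vector with noise of norm about $\nu$ is the same as querying a vector of norm $1/\nu$. Total precision is therefore the sum of the inverse noise variances, which is the quantity that adds up when products are repeated and averaged.

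**Potentials.** Let $\mathcal H$ be the cone of subharmonic functions $h\ge0$ on $\mathbb C$ that vanish in a neighborhood of $E$ and have
$$\deg h:=\limsup_{z\to\infty}\frac{h(z)}{\log|z|}<\infty.$$
By the Riesz representation (Hayman and Kennedy, 1976), the measure $\rho_h=\Delta h/2\pi$ has mass $\deg h$, and
$$h(z)=\int\log\frac{|z-\zeta|}{|b-\zeta|}\,d\rho_h(\zeta)\le\deg h\cdot\log^+|z|+O(1).\tag{2}$$
Define
$$\operatorname{cost}h=\int\Pi\,d\rho_h=\frac2\pi\iint\frac{h(z)}{|z-x|^4}\,dA(z)\,d\mu(x).\tag{3}$$
The second equality is Green's identity. Our central quantity is
$$\Gamma(\tau,\eta)=\sup\Big\{\min_{i\le k}h(\lambda_i):\ h\in\mathcal H,\ \deg h\le\tau,\ \operatorname{cost}h\le\eta\Big\}.$$
It is nondecreasing, concave and homogeneous of degree one. It is finite by (3) and the sub-mean-value inequality.

## 3. Fastest Noisy Power Method

This section states the algorithm and the main theorem, and proves the theorem from six lemmas. The lemmas are proved in the Appendix.

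### 3.1. Main Results

**Theorem 1** *Fix $\tau,\eta>0$. Consider algorithms that use at most $\tau\log n$ rounds and total precision at most $\eta\log n$.*

*(a) If $\Gamma(\tau,\eta)>1/2$, then Algorithm 1, with $p=k$ and a suitable $h$, has $\sin\theta_{\max}(\mathbf X,\mathbf U_k)\to0$ in probability, for any choice of eigenvectors.*

*(b) Let the eigenvectors be Haar distributed and let $p=n^{o(1)}$. For every algorithm, even one that knows all eigenvalues, and every $\delta>0$, w.h.p.*
$$\cos\theta_{\max}(\mathbf X,\mathbf U_k)\le n^{\Gamma(\tau,\eta)-1/2+\delta}.$$
*In particular, every algorithm fails if $\Gamma(\tau,\eta)<1/2$.*

To describe the algorithm, take a smooth $h\in\mathcal H$ with $h(\bar z)=h(z)$ and set
$$N=\log n-2\sqrt{\log n},\qquad \omega(z)=e^{-2Nh(z)}(1+|z|^2)^{-3}.$$
By (2), the entire functions in $L^2(\omega\,dA)$ are the polynomials up to some degree $d<N\deg h+2$. Let $P_0,\dots,P_d$ be the orthonormal polynomials, with $P_t$ of degree $t$. They have real coefficients by symmetry, and for $t<d$,
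$$zP_t(z)=\sum_{s\le t+1}m_{ts}P_s(z).\tag{4}$$

**Algorithm 1**

1. Draw $\mathbf g\sim N(\mathbf 0,\mathbf I/n)$ and set $\mathbf x_0=P_0\mathbf g$.
2. For $t=0,\dots,d-1$, query $\mathbf x_t$ and set
$$\mathbf x_{t+1}=m_{t,t+1}^{-1}\Big(\mathbf A\mathbf x_t+\boldsymbol\xi_t-\sum_{s\le t}m_{ts}\mathbf x_s\Big).$$
3. Normalize $\sum_tc_t\mathbf x_t$, with independent $c_t\sim N(0,1)$, to obtain $\mathbf v_0$. For $0\le l<k-1$, let $\mathbf v_{l+1}$ be the response to $\mathbf v_l$. Let $\mathbf X$ be an orthonormal basis of these $k$ vectors.
4. Repeat $\lceil C\sqrt{\log n}\rceil$ times: query $(\log n)^{1/8}\mathbf X$ and replace $\mathbf X$ by an orthonormal basis of the response.

The algorithm aborts if a query would exceed the budget.

**Remark 1** The function $\Gamma$ joins two classical formulas. Let $g_E$ be the Green function of $E$ with pole at infinity. Every $h\in\mathcal H$ satisfies $h\le\deg h\cdot g_E$, and the Green functions of shrinking neighborhoods of $E$ increase to $g_E$. Hence
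$$\lim_{\eta\to\infty}\Gamma(\tau,\eta)=\tau\,g_E(\lambda_k),$$
which is the noiseless Krylov rate. If instead $E=\{b\}$ and $k=1$, the Appendix shows that
$$\Gamma(\tau,\eta)=\frac\tau2\log\Big(1+\frac{\eta\gamma^2}{\tau}\Big).\tag{5}$$
This is the capacity of $\tau$ uses of a Gaussian channel, the rate of the feedback scheme of Schalkwijk and Kailath (1966).

**Remark 2** The threshold depends neither on $\lambda_{k+1},\dots,\lambda_q$ nor on $p$. Thus the wide gap of Balcan et al. (2016) and Xu and Li (2022) is the relevant one, and to leading order a larger block is not needed to benefit from it. In Step 2, one sequence of vectors amplifies all $k$ directions.

**Remark 3** One momentum term can fall far short of $\Gamma$. The recurrence $a_1\mathbf x_{t+1}=(\mathbf A-a_0\mathbf I)\mathbf x_t-a_2\mathbf x_{t-1}+\boldsymbol\xi_t$, with $a_1>|a_2|$, corresponds to the Green function $h$ of the ellipse $a_0+a_1e^{i\theta}+a_2e^{-i\theta}$. Suppose the ellipse encloses $E$ and excludes $\lambda_k$. For $x\in E$,
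$$\int\frac{d\rho_h(z)}{|z-x|^2}=\frac{a_1+a_2}{(a_1-a_2)\big((a_1+a_2)^2-(x-a_0)^2\big)}\ge\frac1{2(a_1-a_2)\lambda_k}.$$
Also $r=h(\lambda_k)$ solves $a_0+a_1e^r+a_2e^{-r}=\lambda_k$, so $r\le\gamma/(a_1-a_2)$. Ellipses therefore give $h(\lambda_k)\le2\lambda_k\gamma\operatorname{cost}h$. Theorem 9 shows that the optimum can have order $\sqrt\gamma\operatorname{cost}h$.

### 3.2. Proof of Theorem 1

**Part (a).** An outlier that is amplified beyond $\sqrt n$ would consume the precision budget. We first adjust $h$ to prevent this.

**Lemma 2** *If $\Gamma(\tau,\eta)>1/2$, there is a smooth $h\in\mathcal H$ with $h(\bar z)=h(z)$, $\deg h<\tau$ and $\operatorname{cost}h<\eta$, such that $h(\lambda_i)=1/2$ for $i\le k$ and $h(\lambda_i)=0$ for $k<i\le q$.*

Fix this $h$, and let $K(z)=\sum_{t\le d}|P_t(z)|^2$.

**Lemma 3** *Uniformly on compact sets, $K(z)\omega(z)\le N\big(\Delta h(z)/2\pi+o(1)\big)$. For each fixed $x$, $K(x)\ge cN^{-2}e^{2Nh(x)}$.*

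**Lemma 4** *Define polynomials $r_{ts}$ by*
$$\frac{P_t(x)-P_t(z)}{x-z}=\sum_{s<t}r_{ts}(x)P_s(z).$$
*The iterates of Step 2 satisfy*
$$\mathbf x_t=P_t(\mathbf A)\mathbf g+\sum_{s<t}r_{ts}(\mathbf A)\boldsymbol\xi_s.\tag{6}$$
*Put $R(x)=K(x)+\sum_{s<t\le d}r_{ts}(x)^2$. Uniformly for $x\in E$,*
$$R(x)\le N\int\frac{d\rho_h(z)}{|z-x|^2}+o(N).$$
*For $i\le q$, $R(\lambda_i)\le CN^3e^{2Nh(\lambda_i)}$.*

By (6), the quantities $S_j=\sum_t(\mathbf u_j^\top\mathbf x_t)^2$ are independent Gaussian quadratic forms with means $R(\lambda_j)/n$. The sum over $j>q$ has mean at most $N\operatorname{cost}h+o(N)$ and variance $O(N^2/n)$. The sum over $j\le q$ has mean $O(N^3e^{-2\sqrt{\log n}})=o(1)$. So w.h.p.
$$\sum_{t\le d}\|\mathbf x_t\|_2^2\le N\operatorname{cost}h+o(N).\tag{7}$$

For $i\le k$, the variable $K(\lambda_i)^{-1/2}\sum_tP_t(\lambda_i)\,\mathbf u_i^\top\mathbf x_t$ is a centered Gaussian whose square is at most $S_i$. The contribution of $\mathbf g$ alone gives it variance at least
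$$K(\lambda_i)/n\ge cN^{-2}e^{-2\sqrt{\log n}}.$$
Given the iterates, $\mathbf u_i^\top\sum_tc_t\mathbf x_t$ has law $N(0,S_i)$. Together with (7), Gaussian anti-concentration gives, w.h.p.,
$$|\mathbf u_i^\top\mathbf v_0|\ge c\,e^{-\sqrt{\log n}}/\log^3n\qquad(i\le k).$$

In Step 3, w.h.p. $\|\mathbf v_l\|_2=O(1)$ and $\mathbf u_i^\top\mathbf v_l=\lambda_i^l\,\mathbf u_i^\top\mathbf v_0+O(n^{-0.4})$. The Vandermonde matrix $(\lambda_i^l)$ is fixed and invertible. The basis produced in Step 3 therefore has $\cos\theta_{\max}\ge e^{-2\sqrt{\log n}}$.

For Step 4 we use Theorem 2.3 of Hardt and Price (2014). Let $\theta_0$ be the initial angle and $\epsilon<1/2$. Suppose every error $\boldsymbol\xi$ in the product with the orthonormal iterate satisfies
$$5\|\boldsymbol\xi\|_2\le(\lambda_k-\lambda_{k+1})\epsilon,\qquad5\|\mathbf U_k^\top\boldsymbol\xi\|_2\le(\lambda_k-\lambda_{k+1})\cos\theta_0.$$
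Then $\tan\theta_{\max}\le\epsilon$ from step $O\big(\frac{\lambda_k}{\lambda_k-\lambda_{k+1}}\log(\tan\theta_0/\epsilon)\big)$ onward.

Our rescaled errors w.h.p. have $\|\boldsymbol\xi\|_2\le2(\log n)^{-1/8}$ and $\|\mathbf U_k^\top\boldsymbol\xi\|_2\le n^{-0.4}$. So Step 4 reaches $\epsilon=O((\log n)^{-1/8})$. Steps 3 and 4 use $O(\sqrt{\log n})$ rounds and $O(\log^{3/4}n)$ precision. By (7) and the strict inequalities in Lemma 2, both budgets are respected w.h.p. This proves (a).

**Part (b).** Let $T=\lfloor\tau\log n\rfloor$. Treat $\mathbf X/\sqrt p$ as a query in round $T+1$, which adds $1$ to the precision. After padding with zero queries, there are $J=(T+1)p=n^{o(1)}$ query vectors. Let $\mathbf z_j\in\mathbb R^J$ list their inner products with $\mathbf u_j$.

The next lemma is a noisy version of the reduction from adaptive algorithms to block Krylov methods of Chewi et al. (2023).

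**Lemma 5** *On a suitable probability space there are independent $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n\sim N(\mathbf 0,\mathbf I_{2J})$ and random real $J\times J$ matrices $\mathbf H,\mathbf F$, with $\mathbf H^{T+1}=\mathbf 0$, such that*
$$\mathbf z_j=n^{-1/2}\,\boldsymbol\Psi(\lambda_j)\boldsymbol\zeta_j,\qquad\boldsymbol\Psi(z)=(\mathbf I-z\mathbf H)^{-1}[\mathbf H\ \ \mathbf F].$$

The matrices $\mathbf H$ and $\mathbf F$ may depend on all the $\boldsymbol\zeta_j$. We therefore use estimates that hold for all such matrices simultaneously.

**Lemma 6** *W.h.p., every real matrix polynomial $\boldsymbol\Psi$ of degree at most $T$ with $2J$ columns satisfies*
$$\frac1n\sum_{j>q}\|\boldsymbol\Psi(\lambda_j)\boldsymbol\zeta_j\|_2^2\ge(1-o(1))\int\|\boldsymbol\Psi\|_F^2\,d\mu.$$

The main step is the following deterministic inequality.

**Lemma 7** *Let $J\ge3$ and $\mathbf H\in\mathbb R^{J\times J}$ with $\mathbf H^{T+1}=\mathbf 0$, and put $\mathbf G(z)=(\mathbf I-z\mathbf H)^{-1}\mathbf H$. Suppose $\int\|\mathbf G\|_F^2\,d\mu\le\mathcal E$ and $\max_E\|\mathbf G\|_F\le B$, where $B\ge1$. Then*
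$$\min_{i\le k}\|\mathbf G(\lambda_i)\|_2\le32k^2JB^2\exp\Gamma\big(T,(\sqrt{\mathcal E}+1)^2\big).$$

The budget gives $\sum_j\|\mathbf z_j\|_2^2\le\eta\log n+1$. By Lemmas 5 and 6, w.h.p.
$$\int\|\boldsymbol\Psi\|_F^2\,d\mu\le(1+o(1))\,\eta\log n.$$
Applying (1) to each entry gives $\max_E\|\boldsymbol\Psi\|_F\le n^{o(1)}$. Both bounds pass to $\mathbf G$, which is a block of $\boldsymbol\Psi$. Lemma 7 and the homogeneity of $\Gamma$ now give an index $i\le k$ with
$$\|\mathbf G(\lambda_i)\|_2\le n^{\Gamma(\tau,\eta)+o(1)}.$$
Since $\boldsymbol\Psi(\lambda_i)=\big(\mathbf I+(\lambda_i-b)\mathbf G(\lambda_i)\big)\boldsymbol\Psi(b)$ and $b\in E$, the same bound holds for $\boldsymbol\Psi(\lambda_i)$. Finally, $\max_{i\le k}\|\boldsymbol\zeta_i\|_2\le n^{o(1)}$ w.h.p., so
$$\cos\theta_{\max}(\mathbf X,\mathbf U_k)\le\|\mathbf X^\top\mathbf u_i\|_2\le\sqrt p\,\|\mathbf z_i\|_2\le n^{\Gamma(\tau,\eta)-1/2+o(1)}.$$
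This completes the proof of Theorem 1.

## 4. Applications

We now return to the usual setting, in which unit vectors are multiplied at a fixed noise level.

### 4.1. Products with a Fixed Noise Level

Suppose each product of $\mathbf A$ with a unit vector carries independent noise $N(\mathbf 0,\nu^2\mathbf I/n)$, so that $\|\boldsymbol\xi_t\|_2\approx\nu$. Let $\tau^*(\nu)$ be the infimum of those $\tau$ for which some algorithm with $\tau\log n$ such products returns $k$ columns with $\sin\theta_{\max}\to0$ in probability, for any choice of eigenvectors.

**Theorem 8** *For every $\nu>0$,*
$$\frac1{2\,\Gamma(1,\nu^{-2})}\le\tau^*(\nu)\le\frac1{\Gamma(1,\nu^{-2})}.$$

**Proof** An algorithm with $\tau\log n$ products uses at most $\tau\log n$ rounds and precision $\tau\nu^{-2}\log n$. Theorem 1(b) gives the first inequality.

For the second, take $\tau$ with $\Gamma(\tau,\tau\nu^{-2})>1/2$ and run Algorithm 1. To simulate a query $\mathbf x$, average $\lceil\nu^2\|\mathbf x\|_2^2\rceil$ products with $\mathbf x/\|\mathbf x\|_2$ and multiply by $\|\mathbf x\|_2$. The noise variance is at most $1/n$ per entry, and we add independent noise to make it exactly $1/n$. The number of products is at most the number of query vectors plus $\nu^2$ times the total precision. This is at most $(2\tau+o(1))\log n$. □

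### 4.2. Noise Tolerance of Acceleration

Scale the matrix so that $E\subset[b-1,b]$, and let $\gamma\le1$. For $l\ge0$ put $s_l=4^l\gamma$ and
$$\mu_l=\mu\{x:s_l\le\lambda_k-x<s_{l+1}\},\qquad\Lambda=\Big(\sum_l\mu_l^{1/2}s_l^{-3/4}\Big)^2.$$

**Theorem 9** *For every $\mu$, $\Gamma(1,\nu^{-2})\ge c\sqrt\gamma/(1+\nu^2\Lambda)$ with an absolute constant $c$.*

*Suppose also that, on some interval $[b-s_*,b]$, $\mu$ has a density within constant factors of $(b-x)^{\alpha-1}$, where $\alpha>0$. Then for all small $\gamma$ and all $\nu>0$,*
$$\tau^*(\nu)\asymp\frac{1+\nu^2\Lambda}{\sqrt\gamma},\qquad
\Lambda\asymp\begin{cases}\gamma^{\alpha-3/2},&\alpha<3/2,\\ \log^2(1/\gamma),&\alpha=3/2,\\ 1,&\alpha>3/2.\end{cases}$$
*The implied constants depend only on $\mu$.*

The proof is in the Appendix. The accelerated count $O(\gamma^{-1/2}\log n)$ is thus attainable exactly when $\nu=O(\Lambda^{-1/2})$. In particular, the tolerance $\sqrt\gamma$ that Xu and Li (2022) asked about is attainable if and only if $\alpha\ge1/2$. For the square-root edge of semicircle and Marchenko–Pastur spectra, $\alpha=3/2$, and the tolerance depends on the gap only logarithmically.

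Table 1: Dependence on the gap. The earlier bounds are non-asymptotic, and we suppress their other factors and side conditions. The last three rows take $n\to\infty$ first and are optimal over all algorithms.

| Result | Noise | Iterations | Tolerated noise size |
|---|---|---|---|
| Hardt and Price (2014); Balcan et al. (2016) | adversarial | $\gamma^{-1}$ | $\gamma$ |
| Xu and Li (2022); Aguié et al. (2026) | adversarial | $\gamma^{-1/2}$ | $\gamma$ |
| Xu et al. (2018) | centered | $\gamma^{-1/2}$ | $\gamma^{3/4}$ |
| Theorem 9, $\alpha<3/2$ | Gaussian | $\gamma^{-1/2}$ | $\gamma^{3/4-\alpha/2}$ |
| Theorem 9, $\alpha=3/2$ | Gaussian | $\gamma^{-1/2}$ | $1/\log(1/\gamma)$ |
| Theorem 9, $\alpha>3/2$ | Gaussian | $\gamma^{-1/2}$ | $1$ |

## 5. Conclusion

Under Gaussian noise, one extremal problem in potential theory gives the exact trade-off between rounds and precision for eigenspace computation. A power method with many momentum terms attains it. The noise that acceleration can tolerate is governed by the spectral density near the edge, and it need not shrink with the gap.

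The results have several limits. They are asymptotic in $n$ for a fixed limiting spectrum, and they assume isotropic noise and simple target eigenvalues. Algorithm 1 is tuned using $\mu$ and the outliers, and it stores $O(\log n)$ vectors. When every product must have the same noise level, Theorem 8 leaves a factor of two open.

## Appendix

### Proof of Lemma 2

Take a feasible $h_0$ with $\min_{i\le k}h_0(\lambda_i)>1/2$. Multiply it by a constant slightly below one, average it with its reflection, and convolve it with a narrow radial mollifier. Convolution can only increase a subharmonic function. It preserves the degree, and it changes the cost arbitrarily little because $\Pi$ is uniformly continuous away from $E$. So we may assume that $h_0$ is smooth and symmetric, with $\deg h_0<\tau$ and $\operatorname{cost}h_0<\eta$.

Fix $r_0\le1$ smaller than the distance between any two distinct outliers. For each distinct outlier value $\lambda_i$, let $\ell_i$ be the convolution of $\log\big(|z-\lambda_i|/(\lambda_1+2)\big)$ with a radial mollifier of radius $r_i\le r_0$. Outside the disc $|z-\lambda_i|\le r_i$, $\ell_i$ does not depend on $r_i$. It is negative on that disc and near $E$. Its value at $\lambda_i$ decreases continuously to $-\infty$ as $r_i\to0$.

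Let $\Theta$ be smooth and convex, with $\Theta(s)=0$ for $s\le0$ and $\Theta(s)=s-\epsilon$ for $s\ge2\epsilon$. Set
$$h=\Theta\Big(h_0+\epsilon\sum_i\ell_i\Big).$$
Then $h\in\mathcal H$ is smooth and symmetric, and $h\le h_0+\epsilon\sum_i\ell_i^+$. By (3), the degree and the cost increase by $O(\epsilon)$, uniformly in the radii.

For small $\epsilon$ and all $r_i=r_0$, we still have $h(\lambda_i)>1/2$ for $i\le k$. The value $h(\lambda_i)$ depends on no radius other than $r_i$. We decrease each $r_i$ until the required value is reached. □

### Proof of Lemma 3

Recall that $K(z)$ is the maximum of $|f(z)|^2$ over entire $f$ with $\int|f|^2\omega\,dA\le1$. Both estimates follow standard arguments. The first is the local Morse inequality (Berman, 2004).

*Upper bound.* Fix $L>0$. Uniformly for $z$ in a compact set and $|\zeta|\le L/\sqrt N$, Taylor's formula gives
$$\omega(z+\zeta)=(1+o(1))\,\omega(z)\,|e^{Q(\zeta)}|^2e^{-N\Delta h(z)|\zeta|^2/2},$$
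where $Q$ is a holomorphic quadratic polynomial with $Q(0)=0$. Apply the sub-mean-value inequality on circles to $|f(z+\zeta)e^{Q(\zeta)}|^2$. This gives
$$K(z)\omega(z)\int_{|\zeta|\le L/\sqrt N}e^{-N\Delta h(z)|\zeta|^2/2}\,dA(\zeta)\le1+o(1).$$
Evaluating the integral and using $s/(1-e^{-s})\le1+s$, we get
$$K(z)\omega(z)\le(1+o(1))\,N\Big(\frac{\Delta h(z)}{2\pi}+\frac1{\pi L^2}\Big).$$
Since $L$ is arbitrary, the bound follows.

*Lower bound.* Theorem 4.4.2 of Hörmander (1990) states that, for subharmonic $\varphi$, the equation $\bar\partial u=v$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\,dA\le\int|v|^2e^{-\varphi}\,dA,$$
whenever the right side is finite.

Let $\chi$ be a smooth cutoff that equals $1$ for $|z-x|\le1/(2N)$ and $0$ for $|z-x|\ge1/N$, with $|\bar\partial\chi|\le CN$. Take $v=\bar\partial\chi$ and $\varphi=2Nh+2\log|z-x|$. The right side is at most $CN^2e^{-2Nh(x)}$.

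The solution $u$ is holomorphic near $x$, and finiteness of the left side forces $u(x)=0$. So $f=\chi-u$ is entire with $f(x)=1$. Since $|z-x|^2\le C(1+|z|^2)$, we have $\int|f|^2\omega\,dA\le CN^2e^{-2Nh(x)}$. □

### Proof of Lemma 4

Let $D_t(x,z)=(P_t(x)-P_t(z))/(x-z)$. Then $D_0=0$, and (4) gives
$$\sum_{s\le t+1}m_{ts}D_s(x,z)=xD_t(x,z)+P_t(z).$$
This is the recurrence of Step 2, with $x$ in place of $\mathbf A$ and $P_t(z)$ in place of $\boldsymbol\xi_t$. Comparing the coefficients of each $P_s(z)$ proves (6). By orthonormality,
$$\sum_{s<t\le d}r_{ts}(x)^2=\int D(z)\,\omega(z)\,dA(z),\qquad D(z):=\sum_t|D_t(x,z)|^2.$$
The function $D$ is subharmonic and satisfies
$$\sqrt{D(z)}\le\frac{\sqrt{K(z)}+\sqrt{K(x)}}{|z-x|}.\tag{8}$$
Note also that $\int\omega\,dA\le\pi/2$ and $\int K\omega\,dA=d+1=O(N)$.

*Points of $E$.* Choose $\delta>0$ such that $h=0$ within distance $2\delta$ of $E$. The sub-mean-value inequality gives $K\le C$ within distance $\delta$ of $E$. For $x\in E$, (8) and the maximum principle then give $D\le C$ on $|z-x|\le\delta$. On the rest of the plane, (8) and Minkowski's inequality give
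$$\Big(\int_{|z-x|>\delta}D\omega\,dA\Big)^{1/2}\le\Big(\int_{|z-x|>\delta}\frac{K\omega}{|z-x|^2}\,dA\Big)^{1/2}+C.$$
By Lemma 3, the part $\delta<|z-x|\le L$ of the last integral is at most $N\int|z-x|^{-2}d\rho_h+o(N)$. The part $|z-x|>L$ is $O(N/L^2)$. Letting $L\to\infty$ proves the first bound, uniformly in $x$.

*Outliers.* Let $x=\lambda_i$. Lemma 3 gives $K(z)\le CNe^{2Nh(x)}$ on the disc $|z-x|\le1/N$. By (8) and the maximum principle, $D\le CN^3e^{2Nh(x)}$ on this disc. Outside it, $D\le2N^2(K(z)+K(x))$. Integrating against $\omega$ proves the second bound. □

### Proof of Lemma 5

Write $\mathbf A=\mathbf O\mathbf D\mathbf O^\top$, with $\mathbf D$ diagonal and $\mathbf O$ Haar distributed. A tilde denotes multiplication by $\mathbf O^\top$. The rotated noise vectors $\tilde{\boldsymbol\xi}_1,\dots,\tilde{\boldsymbol\xi}_J$ are independent $N(\mathbf 0,\mathbf I/n)$ and independent of $\mathbf O$. Condition on them and on the coins of the algorithm. Let $\mathbf g_1,\dots,\mathbf g_J$ be further independent $N(\mathbf 0,\mathbf I/n)$ vectors.

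We reveal $\mathbf O$ only as it is needed. Let $\mathcal V$ be the span of the queries and responses processed so far, and record $\mathbf O^\top$ on $\mathcal V$. Each vector at which we evaluate $\mathbf O$ or $\mathbf O^\top$ is determined by what has already been revealed. So $\mathbf O$ remains uniformly distributed among the orthogonal matrices consistent with the record.

In each round, process the queries first. Suppose query number $a$ has a nonzero component orthogonal to $\mathcal V$. The image of this component has a uniform direction in $(\mathbf O^\top\mathcal V)^\perp$, and we generate that direction by projecting $\mathbf g_a$. Next process the responses. Each $\tilde{\mathbf y}_a=\mathbf D\tilde{\mathbf x}_a+\tilde{\boldsymbol\xi}_a$ is already determined, and we reveal $\mathbf O\tilde{\mathbf y}_a$ using separate randomness.

By induction, each $\tilde{\mathbf x}_a$ lies in the span of the $\mathbf g_{a'}$ and the rotated responses from earlier rounds:
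$$\tilde{\mathbf x}_a=\sum_{a'}H_{aa'}\tilde{\mathbf y}_{a'}+\sum_{a'}F_{aa'}\mathbf g_{a'}.$$
Here $H_{aa'}=0$ unless $a'$ belongs to an earlier round than $a$, so $\mathbf H^{T+1}=\mathbf 0$.

Let $n^{-1/2}\boldsymbol\zeta_j$ collect the $j$-th coordinates of all the $\tilde{\boldsymbol\xi}_a$ and $\mathbf g_a$. Taking $j$-th coordinates above gives
$$\mathbf z_j=\lambda_j\mathbf H\mathbf z_j+n^{-1/2}[\mathbf H\ \ \mathbf F]\boldsymbol\zeta_j,$$
which is the claim. □

### Proof of Lemma 6

Let $P$ be a real polynomial of degree at most $T$. Each set $\{P^2>s\}$ is a union of at most $T+1$ intervals. Integrating over $0\le s\le\max_EP^2$ and using (1) gives
$$\Big|\frac1{n-q}\sum_{j>q}P(\lambda_j)^2-\int P^2d\mu\Big|\le CTn^{-c}\max_EP^2=o(1)\int P^2d\mu.\tag{9}$$

Let $\boldsymbol\pi(x)$ list an orthonormal basis, in $L^2(\mu)$, of the restrictions of these polynomials to $E$. By (1), $\|\boldsymbol\pi\|_2\le n^{o(1)}$ on $E$. Put
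$$\mathbf w_j=\boldsymbol\pi(\lambda_j)\otimes\boldsymbol\zeta_j,\qquad\mathbf S=\frac1n\sum_{j>q}\mathbf w_j\mathbf w_j^\top.$$
By (9), $\mathbb E\mathbf S\succeq(1-o(1))\mathbf I$. By independence,
$$\mathbb E\|\mathbf S-\mathbb E\mathbf S\|_F^2\le n^{-2}\sum_j\mathbb E\|\mathbf w_j\|_2^4\le n^{-1+o(1)}.$$
So $\mathbf S\succeq(1-o(1))\mathbf I$ w.h.p. Apply this to the coefficient vector of each row of $\boldsymbol\Psi$ and sum over the rows. □

### Proof of Lemma 7

A uniform unit vector in $\mathbb R^J$ has inner product below $s/\sqrt J$ in absolute value with a given unit vector with probability at most $s$. Use this twice for each $i\le k$, with $s=1/(4k)$. A union bound gives unit vectors $\mathbf a,\mathbf c$ with
$$|\mathbf a^\top\mathbf G(\lambda_i)\mathbf c|\ge\frac{\|\mathbf G(\lambda_i)\|_2}{16k^2J}\qquad(i\le k).$$
Put
$$\delta=\frac1{2B^2},\qquad f(z)=\delta\,\mathbf a^\top\mathbf G(z)\mathbf c,\qquad h=\log^+|f|.$$
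The polynomial $f$ has degree at most $T$, and $|f|\le1/2$ on $E$. So $h\in\mathcal H$ and $\deg h\le T$. It suffices to prove that $\operatorname{cost}h\le(\sqrt{\mathcal E}+1)^2$.

By Jensen's formula,
$$h(z)=\frac1{2\pi}\int_0^{2\pi}\log|1-e^{i\theta}f(z)|\,d\theta.$$
Hence $\rho_h$ is the average over $\theta$ of the counting measure of the zeros $z_l(\theta)$ of $1-e^{i\theta}f$.

For $x\in E$ define
$$\mathbf G_\theta(x)=\mathbf G(x)+\frac{\delta e^{i\theta}\,\mathbf G(x)\mathbf c\,\mathbf a^\top\mathbf G(x)}{1-e^{i\theta}f(x)}.$$
The added term has Frobenius norm at most $2\delta B^2=1$. Since $\mathbf G(x)$ is nilpotent, $\det\big(\mathbf I-(z-x)\mathbf G(x)\big)=1$. We also have the resolvent identities
$$\big(\mathbf I-(z-x)\mathbf G(x)\big)^{-1}\mathbf G(x)=\mathbf G(z),\qquad(z-x)\mathbf G(x)\mathbf G(z)=\mathbf G(z)-\mathbf G(x).$$
The determinant formula for a rank-one update now gives
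$$\det\big(\mathbf I-(z-x)\mathbf G_\theta(x)\big)=1-\frac{e^{i\theta}\big(f(z)-f(x)\big)}{1-e^{i\theta}f(x)}=\frac{1-e^{i\theta}f(z)}{1-e^{i\theta}f(x)}.$$
So the nonzero eigenvalues of $\mathbf G_\theta(x)$ are exactly the numbers $1/(z_l(\theta)-x)$, with multiplicity.

Schur's inequality states that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Therefore
$$\sum_l\frac1{|z_l(\theta)-x|^2}\le\big(\|\mathbf G(x)\|_F+1\big)^2.$$
Averaging over $\theta$ and integrating against $\mu$ gives $\operatorname{cost}h\le(\sqrt{\mathcal E}+1)^2$. □

### Proof of (5)

Translate so that $b=0$, and let $M=\deg h>0$. Since $h$ vanishes near $0$, differentiating (2) there gives $\int\zeta^{-1}d\rho_h=0$. By (2) and Jensen's inequality,
$$h(\gamma)=\int\log|1-\gamma/\zeta|\,d\rho_h(\zeta)\le\frac M2\log\Big(1+\frac{\gamma^2\operatorname{cost}h}M\Big).$$
The right side increases with $M$ and with the cost, which gives the upper bound.

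For equality, use the variable $u=1/z$. Take the disc with center $1/\gamma$ and squared radius $\gamma^{-2}+\eta/\tau$. Let $h$ be $\tau$ times its Green function with pole at $u=0$, extended by zero. Then $\deg h=\tau$. On the support of $\rho_h$ we have $|1-\gamma/\zeta|^2=1+\eta\gamma^2/\tau$. So the cost is $\eta$, and Jensen's inequality is tight. □

### Proof of Theorem 9

Translate so that $b=0$ and $\lambda_k=\gamma$. In this proof, constants do not depend on $\gamma$ or $\nu$.

*Lower bound on $\Gamma$.* The map $w=\sqrt{z/(z+2)}$ sends the complement of $[-2,0]$ in the sphere onto the right half-plane. The Green function of the segment is $g=\log\big|\frac{1+w}{1-w}\big|$, and $|\nabla g|=|z(z+2)|^{-1/2}$. Hence, for $x\in[-1,0]$,
$$g(z)\le C\min\big\{|z-x|^{1/2},\ |z-x|/|x|^{1/2}\big\}.\tag{10}$$
Put $\epsilon_l=\mu_l^{1/2}s_l^{-3/4}/\sqrt\Lambda$, so that $\sum_l\epsilon_l=1$. Define
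$$B_l=\operatorname{Re}\frac{\sqrt{s_l}\,w}{w+\sqrt{s_l}},\qquad h=\Big(g-\frac{w(\gamma)}2-\frac12\sum_l\epsilon_lB_l\Big)^+,$$
with $h=0$ on the segment. Each $B_l$ is harmonic off the segment and satisfies $B_l\ge\sqrt{s_l}\,|w|^2/(|w|+\sqrt{s_l})^2$. So $h\in\mathcal H$, $h\le g$ and $\deg h\le1$. For real $z\ge\gamma$ we have $g\ge2w$ and $B_l\le w$, and therefore $h(z)\ge w(\gamma)\ge c\sqrt\gamma$.

Let $x\in E$ satisfy $s_l\le\gamma-x<s_{l+1}$. We claim that $h=0$ on the disc $|z-x|\le c\epsilon_ls_l$.

- If $l=0$, the constant term in $h$ and (10) make $h$ vanish on $|z-x|\le c\gamma$.
- If $l\ge1$, then $|x|\asymp s_l$ and $B_l\ge c\sqrt{s_l}$ on $|z-x|\le|x|/2$. The claim follows from (10).

In both cases, (10) also gives $h(z)\le C|z-x|/\sqrt{s_l}$ for all $z$. By (3), summing over those $l$ with $\mu_l>0$,
$$\operatorname{cost}h\le C\sum_l\frac{\mu_l\,s_l^{-3/2}}{\epsilon_l}=C\Lambda.$$
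Multiplying $h$ by $\min\{1,1/(C\nu^2\Lambda)\}$ proves the first assertion.

*Upper bound on $\Gamma$.* Under the density assumption, $\mu_l\asymp s_l^\alpha$ for $s_l\le s_*/4$, which gives the stated orders of $\Lambda$. Let $h\in\mathcal H$. Comparison with the Green function of $[-s_*,0]$ gives $h(\gamma)\le C\sqrt\gamma\deg h$. By Theorem 8, it remains to show that
$$h(\gamma)\le C\sqrt\gamma\,\Lambda^{-1}\operatorname{cost}h.\tag{11}$$

Suppose $\alpha<3/2$. On the disc $|z-\gamma|\le\gamma/2$ we have $\int|z-x|^{-4}d\mu(x)\ge c\gamma^{\alpha-4}$. By (3) and the sub-mean-value inequality, $\operatorname{cost}h\ge c\gamma^{\alpha-2}h(\gamma)$. This is (11).

For $\alpha\ge3/2$, use the coordinates
$$w=\sqrt{z/(z+s_*)},\qquad m=\frac{1-w}{1+w}.$$
They map the complement $\Omega$ of $[-s_*,0]$ in the sphere onto the right half-plane and the unit disc, respectively, and $m(\infty)=0$. Put $a=w(\gamma)\asymp\sqrt\gamma$ and $g_a=\log\big|\frac{w+a}{w-a}\big|$.

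Suppose $V-g_a$ is harmonic on $\Omega$ and $V(\infty)=0$. The function $h$ has compact support in $\Omega$, and its Laplacian there is $2\pi(\rho_h-\deg h\cdot\delta_\infty)$. Green's identity gives
$$h(\gamma)=-\int V\,d\rho_h.$$
So it suffices to find such a $V$ with $V\ge-C\kappa\Pi$, where $\kappa\asymp\sqrt\gamma/\Lambda$.

In each case below we give a function $V_0$ such that $V_0-g_a$ is harmonic on $\Omega$, and $V_0$ is harmonic and $O(\kappa)$ on $|m|\le1/2$. We obtain $V$ by subtracting the first-order Taylor polynomial of $V_0$ in $m$ at $0$. Then
$$|V|\le C\kappa|m|^2\ \text{ for }|m|\le1/4,\qquad V\ge V_0-C\kappa\ \text{ on }\Omega.\tag{12}$$

If $\alpha>3/2$, take $\kappa=a$ and $V_0=g_a\ge0$. Then (12) gives $V\ge-C\kappa|m|^2$. This is enough, because $\Pi(z)\ge(1+|z|)^{-2}\ge c|m|^2$.

If $\alpha=3/2$, then $\mu$ dominates a multiple of the semicircle law on $[-s_*,0]$. The Stieltjes transform of that law is a multiple of $m$, so its price is a multiple of $|m|^2/(1-|m|^2)$. Hence
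$$\Pi\ge c|m|^2\Big(1+\frac1{\operatorname{Re}w}\Big).\tag{13}$$
Take $L=\log(1/a)$, $\kappa=a/L^2$ and
$$V_0=g_a-\operatorname{Re}\frac{2a}w+10\kappa\operatorname{Re}\frac{\log^2w}w.$$
On $|m|\le1/2$ this is $O(a^3+\kappa)=O(\kappa)$. Write $w=e^{t+i\vartheta}$ with $|\vartheta|<\pi/2$. We have
$$g_a=\operatorname{artanh}\frac{2a\operatorname{Re}w}{|w|^2+a^2}\ge\frac{2a\operatorname{Re}w}{|w|^2+a^2},\qquad\frac{a^2}{|w|^2+a^2}\le\frac{4t^2+1}{L^2}.$$
The second inequality is trivial when $|t|\ge L/2$. Otherwise its left side is at most $a\le L^{-2}$. It follows that
$$\begin{aligned}V_0&\ge\kappa e^{-t}\big[-(8t^2+2)\cos\vartheta+10(t^2-\vartheta^2)\cos\vartheta+20t\vartheta\sin\vartheta\big]\\&\ge\kappa e^{-t}\big[2t^2\cos\vartheta-10\pi|t|-C\big]\ \ge\ -\frac{C\kappa}{e^t\cos\vartheta}\ =\ -\frac{C\kappa}{\operatorname{Re}w}.\end{aligned}$$
With (12) and (13), this gives $V\ge-C\kappa\Pi$ and proves (11). □
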